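# A SHORT PROOF OF SENSITIVITY REDUCTION IN ROBUSTIFIED CONVEX QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strictly convex unconstrained quadratic problems with a parameter in the linear and constant terms are studied. Bernauer and Griesse showed that penalizing the squared norm of the parameter derivative of the objective, taken at a reference parameter, does not increase the first-order sensitivity of the attained value there. A short, self-contained proof of their theorem is given. It rests on one linear equation and needs neither a formula for the penalized minimizer nor a diagonalization. The cases of equality are determined as well.

*2020 Mathematics Subject Classification.* Primary 90C31; Secondary 90C20.

*Key words and phrases.* robustification, parametric optimization, value function.

## 1 Introduction

This note concerns the family of problems

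$$\min_{x\in\mathbb R^n} f(x,p)=\frac12x^\top Qx+b(p)^\top x+c(p),\qquad p\in\mathbb R^m, \tag{1.1}$$

in which $Q$ is symmetric positive definite and $b$, $c$ are differentiable at a reference parameter $p_0$. To make the attained value less sensitive to $p$, Bernauer and Griesse [1] replace (1.1) by

$$\min_{x\in\mathbb R^n}\tilde f(x,p)=f(x,p)+\frac\beta2\|f_p(x,p_0)\|^2,\qquad\beta\ge0. \tag{1.2}$$

The minimizers $x(p)$ of (1.1) and $\tilde x(p)$ of (1.2) give rise to three functions,

$$F(p)=f(x(p),p),\qquad \widehat F(p)=f(\tilde x(p),p),\qquad \tilde F(p)=\tilde f(\tilde x(p),p).$$

The main result of [1], Theorem 3.2 there, relates their gradients at $p_0$ by explicit matrices and shows that

$$\|\nabla\tilde F(p_0)\|\le\|\nabla\widehat F(p_0)\|\le\|\nabla F(p_0)\|. \tag{1.3}$$

We give a simpler proof. The vector $s(p)=f_p(\tilde x(p),p_0)^\top$ inside the penalty solves a linear equation with a constant matrix. Evaluating and differentiating this equation at $p_0$ shows that the three gradients in (1.3) are

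$$w+Mw,\qquad w+2Mw,\qquad w+2Mw+M^2w$$

for a single vector $w$ and a symmetric positive semidefinite matrix $M$. Expanding the squares then gives (1.3).

The same expansion shows that each inequality is strict exactly when $\beta\,b_p(p_0)\nabla F(p_0)\ne0$. In [1], strictness is asserted whenever $\beta>0$ and $b_p(p_0)$ has rank $m$. That assertion tacitly requires $\nabla F(p_0)\neq0$ (see Section 5.2), and with this proviso it is a special case of our criterion.

The only earlier proof known to us is the original one. It expands $\tilde x(p)$ by the Sherman–Morrison–Woodbury formula, substitutes the result into $f$ and $f_p$, and simplifies with two resolvent identities [1, Lemma 2.3, Propositions 2.4 and 2.5, Appendix A]. The matrices obtained are then estimated by diagonalization. Here neither $\tilde x(p)$ nor $\widehat F(p)$ is computed, and no eigenvalues or matrix norms enter the proof of the theorem.

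Two standard ideas are borrowed. One is the envelope principle of parametric optimization [2, 4], which [1] also uses. In our setting it is a single application of the chain rule. The other is to reduce a linear system with a low-rank modification to an equation for an auxiliary vector. This is the elimination underlying the Sherman–Morrison–Woodbury formula, for which see [3], although we do not need the formula itself. The saving comes from working with the auxiliary vector alone, and from reaching $\widehat F$ by subtracting the penalty from $\tilde F$.

Section 2 records the optimality conditions, and Section 3 contains the theorem and its proof. Section 4, on which that proof does not depend, recovers further results of [1] from the same equation. Two examples follow in Section 5.

We keep the notation of [1]. Subscripts denote Jacobians, gradients are column vectors, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces.

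## 2 Preliminaries

The following hypotheses are in force throughout. They are weaker than those of [1], where $b$ and $c$ are of class $C^2$.

**Assumption 2.1.** (1) *The matrix $Q\in\mathbb R^{n\times n}$ is symmetric positive definite, and $\beta\ge0$.*

(2) *The maps $b:\mathbb R^m\to\mathbb R^n$ and $c:\mathbb R^m\to\mathbb R$ are differentiable at $p_0$.*

Put

$$B_0:=b_p(p_0),\qquad \bar B:=B_0^\top Q^{-1}B_0,\qquad M:=\beta\bar B.$$

Since $y^\top My=\beta\,(B_0y)^\top Q^{-1}(B_0y)$, the symmetric matrix $M$ is positive semidefinite, and $My=0$ if and only if $\beta B_0y=0$. In particular, $I+M$ and $I+2M$ are invertible.

Problem (1.1) is solved by $x(p)=-Q^{-1}b(p)$. Because $f_p(x,p_0)^\top=B_0^\top x+\nabla c(p_0)$, the objective of (1.2) is quadratic in $x$ with the constant positive definite Hessian $Q+\beta B_0B_0^\top$. Its unique minimizer is therefore an affine function of $b(p)$, and hence differentiable at $p_0$. The optimality condition reads

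$$Q\tilde x(p)+b(p)+\beta B_0\,s(p)=0,\qquad\text{where}\quad s(p):=B_0^\top\tilde x(p)+\nabla c(p_0). \tag{2.1}$$

Each objective has zero $x$-derivative at its own minimizer, and $\tilde f_p=f_p$. The chain rule thus gives

$$\begin{aligned}
\nabla F(p_0)&=f_p(x(p_0),p_0)^\top=\nabla c(p_0)-B_0^\top Q^{-1}b(p_0),\\
\nabla\tilde F(p_0)&=f_p(\tilde x(p_0),p_0)^\top=s(p_0).
\end{aligned} \tag{2.2}$$

## 3 Main Result

The following statement is [1, Theorem 3.2], with the identities in vector form and with an exact criterion for strictness.

**Theorem 3.1.** *Under Assumption 2.1,*

$$\begin{aligned}
\nabla\tilde F(p_0)&=(I+\beta\bar B)(I+2\beta\bar B)^{-1}\,\nabla\widehat F(p_0),\\
\nabla\widehat F(p_0)&=(I+2\beta\bar B)(I+\beta\bar B)^{-2}\,\nabla F(p_0),
\end{aligned}$$

*and*

$$\|\nabla\tilde F(p_0)\|\le\|\nabla\widehat F(p_0)\|\le\|\nabla F(p_0)\|.$$

*Both inequalities are strict if $\beta B_0\nabla F(p_0)\ne0$, and both are equalities otherwise. In particular, they are strict if $\beta>0$, $B_0$ has rank $m$ and $\nabla F(p_0)\ne0$.*

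*Proof.* Multiply (2.1) by $B_0^\top Q^{-1}$ and insert $B_0^\top\tilde x(p)=s(p)-\nabla c(p_0)$ to get

$$(I+M)\,s(p)=\nabla c(p_0)-B_0^\top Q^{-1}b(p). \tag{3.1}$$

At $p_0$ the right-hand side has the value $\nabla F(p_0)$, by (2.2), and the Jacobian $-\bar B$. Hence

$$\nabla F(p_0)=(I+M)\,s(p_0),\qquad \beta\,s_p(p_0)^\top=-M(I+M)^{-1}. \tag{3.2}$$

Set $w:=(I+M)^{-1}s(p_0)$ and $v:=Mw$. From (2.2), (3.2) and $\widehat F=\tilde F-\frac\beta2\|s\|^2$ we read off

$$\begin{aligned}
\nabla\tilde F(p_0)&=s(p_0)&&=(I+M)\,w&&=w+v,\\
\nabla\widehat F(p_0)&=s(p_0)-\beta\,s_p(p_0)^\top s(p_0)&&=(I+2M)\,w&&=w+2v,\\
\nabla F(p_0)&=(I+M)\,s(p_0)&&=(I+M)^2w&&=w+2v+Mv.
\end{aligned} \tag{3.3}$$

This proves the two identities. Expanding the squares and using $w^\top Mv=\|v\|^2$, we find

$$\begin{aligned}
\|\nabla\widehat F(p_0)\|^2-\|\nabla\tilde F(p_0)\|^2&=3\|v\|^2+2\,w^\top Mw,\\
\|\nabla F(p_0)\|^2-\|\nabla\widehat F(p_0)\|^2&=2\|v\|^2+4\,v^\top Mv+\|Mv\|^2.
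\end{aligned}$$

Every term on the right is nonnegative. Both sums are positive if $v\ne0$, and both vanish if $v=0$. Finally, $(I+M)^2v=M\nabla F(p_0)$, so $v=0$ if and only if $\beta B_0\nabla F(p_0)=0$. ☐

## 4 Further Consequences

**4.1. Values, Hessians and Solutions.** The other comparison results of Bernauer and Griesse [1, Theorems 3.3–3.5] also follow from (3.1), which gives $s(p)$ explicitly.

**Corollary 4.1.** *Let Assumption 2.1 hold.*

(a) *For every $p\in\mathbb R^m$,*

$$\tilde F(p)-\widehat F(p)=\frac\beta2\|s(p)\|^2\ge0,\qquad \widehat F(p)-F(p)=\frac\beta2\,s(p)^\top Ms(p)\ge0.$$

(b) *If $b$ is affine and $c$ is of class $C^2$, then $\nabla^2\tilde F-\nabla^2\widehat F$ and $\nabla^2\widehat F-\nabla^2F$ are positive semidefinite.*

(c) *We have $\tilde x_p(p_0)=x_p(p_0)(I+M)^{-1}$ and $\|\tilde x_p(p_0)\|\le\|x_p(p_0)\|$.*

*Proof.* By (2.1),

$$d(p):=\tilde x(p)-x(p)=-\beta\,Q^{-1}B_0\,s(p)=\beta\,x_p(p_0)\,s(p).$$

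The first identity in (a) holds by definition. Expanding $f(\cdot,p)$ about its minimizer gives $\widehat F-F=\frac12d^\top Qd$, which is the second.

If $b$ is affine, so is $s$ by (3.1). Both differences in (a) are then convex, which proves (b).

For (c), differentiate $d$ and use (3.2):

$$\tilde x_p(p_0)=x_p(p_0)\big(I-(I+M)^{-1}M\big)=x_p(p_0)(I+M)^{-1}.$$

The estimate follows because $\|(I+M)y\|\ge\|y\|$ for all $y$. ☐

**4.2. Dependence on $\beta$.** The representation (3.3) also yields the monotonicity and the limit found in [1, Theorem 4.3].

**Corollary 4.2.** *Under Assumption 2.1, $\|\nabla\widehat F(p_0)\|$ is a nonincreasing function of $\beta\ge0$. It is strictly decreasing if $B_0\nabla F(p_0)\ne0$. If $B_0$ has rank $m$, it tends to $0$ as $\beta\to\infty$.*

*Proof.* All square matrices below are rational functions of $\bar B$, so they commute. Put $z:=(I+M)^{-1}w$. Differentiating $(I+M)^2w=\nabla F(p_0)$ in $\beta$ gives $dw/d\beta=-2\bar Bz$. By (3.3),

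$$\nabla\widehat F(p_0)=(I+3M+2M^2)\,z,\qquad \frac{d}{d\beta}\nabla\widehat F(p_0)=2\bar Bw-2(I+2M)\bar Bz=-2\beta\bar B^2z.$$

Consequently,

$$\frac{d}{d\beta}\|\nabla\widehat F(p_0)\|^2=-4\beta\,(\bar Bz)^\top(I+3M+2M^2)(\bar Bz)\le-4\beta\,\|\bar Bz\|^2.$$

The vector $\bar Bz=(I+M)^{-3}\bar B\,\nabla F(p_0)$ is nonzero when $B_0\nabla F(p_0)\ne0$. This proves the first two claims. If $B_0$ has rank $m$, then $\bar B$ is invertible, and

$$\nabla\widehat F(p_0)=\beta^{-1}(\beta^{-1}I+2\bar B)(\beta^{-1}I+\bar B)^{-2}\,\nabla F(p_0)\to0\quad\text{as }\beta\to\infty.$$

☐

## 5 Examples

**5.1. Strict Reduction.** The example of [1, Section 6.1] has $Q=2I$, $b(p)=-(p,2p)^\top$, $c(p)=p+p^2$ and $p_0=0$. Thus $\bar B=5/2$ and $\nabla F(0)=1$. For $\beta=4/5$ we get $M=2$, $w=1/9$ and $v=2/9$, and (3.3) gives

$$\nabla\tilde F(0)=\frac13,\qquad\nabla\widehat F(0)=\frac59,\qquad\nabla F(0)=1.$$

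These values agree with the row $\beta=0.8$ of [1, Table 6.2].

**5.2. Equality in Spite of Full Rank.** Let $n=m=1$, $f(x,p)=\frac12x^2+px$ and $p_0=0$. Then $B_0=1$ has rank $m$, and $\tilde x(p)=-p/(1+\beta)$. The three functions are

$$F(p)=-\frac{p^2}{2},\qquad\widehat F(p)=-\frac{(1+2\beta)\,p^2}{2(1+\beta)^2},\qquad\tilde F(p)=-\frac{p^2}{2(1+\beta)}.$$

Their gradients at $p_0$ vanish for every $\beta\ge0$. The condition $\nabla F(p_0)\ne0$ in the last sentence of Theorem 3.1 therefore cannot be dropped.
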